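Claude

*Autonomous unpublished manuscript*

UDC 517.9

# On recovering a control system on a star graph with time-proportional delay from an initial segment of one optimal trajectory

**Abstract.** We consider minimum-energy damping of the pantograph equation on a temporal star graph and ask what the optimal motion before the branching reveals about the scenarios after it. The data are one nonzero optimal trajectory on an arbitrarily short initial interval. We assume that all delay coefficients are nonzero and that the pair of coefficients on the incoming edge avoids an explicit countable family of lines. Suppose that the branching time is known and that no two of the branching time and the horizons differ by an integer power of the contraction factor. Then the data determine the number of scenarios, their horizons, their probabilities and the moduli of their coefficients. For arbitrary horizons, the data determine the entire system, including the signs and the branching time, within a class containing almost all coefficient vectors on every star. Examples show that uniqueness can fail outside this class.

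**Keywords:** pantograph equation, temporal graph, global delay, optimal control, inverse problem, uniqueness theorem.

## 1. Introduction

The problem of bringing a system with aftereffect to rest with the least energy goes back to N.N. Krasovskii [1], who treated retarded equations with constant delay. A.L. Skubachevskii [2, 3] solved it for neutral equations, and L.E. Rossovskii [4] for the pantograph equation, in which the delay is proportional to time. S.A. Buterin [5] posed it on temporal graphs, where the edges leaving a vertex are possible scenarios of the process. A.P. Lednov studied the pantograph equation in this setting on a star [6] and on a tree [7], and the neutral case on a star [8]. All these works concern the direct problem of finding the optimal trajectory of a given system.

We recall the setting of [6], measuring time from the root on every edge. Thus our $\tau$ and $H_j$ are $T_1$ and $T_1+T_j$ in [6]. Let $q>1$ and $m\ge2$. The incoming edge is $e_1=[0,\tau]$, and the outgoing edges are $e_j=[\tau,H_j]$, where $H_j>q\tau$, $j=\overline{2,m}$. The system has real coefficients and is given by

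$$y_j'(t)+b_jy_j(t)+c_jy_j(t/q)=u_j(t),\qquad t\in e_j,\quad j=\overline{1,m},\tag{1}$$

$$y_1(0)=y_0,\qquad y_j=y_1\ \text{ on }[\tau/q,\tau],\qquad y_j=0\ \text{ on }[H_j/q,H_j],\quad j=\overline{2,m}.\tag{2}$$

Over $y_j\in W_2^1(e_j)$ one minimizes

$$\mathcal J(y)=\int_0^\tau u_1^2\,dt+\sum_{j=2}^m\alpha_j\int_\tau^{H_j}u_j^2\,dt,\qquad \alpha_j>0.\tag{3}$$

When the weights $\alpha_j$ sum to one, they are the probabilities of the scenarios.

**Theorem 1** ([6]). *The form $\mathcal J$ is bounded and coercive in the $W_2^1$-norm on the space defined by (2) with $y_0=0$. Problem (1)–(3) has a unique solution. Among the functions obeying (1), (2), it is characterized by the conditions $u_1\in W_2^1[0,\tau]$, $u_j\in W_2^1[\tau,H_j/q]$ and*

$$u_1'(t)-b_1u_1(t)=\begin{cases}qc_1u_1(qt),&0<t<\tau/q,\\[1mm] q\sum_{j\ge2}\alpha_jc_ju_j(qt),&\tau/q<t<\tau,\end{cases}\tag{4}$$

$$u_j'(t)-b_ju_j(t)=qc_ju_j(qt),\qquad \tau<t<H_j/q,\quad j=\overline{2,m},\tag{5}$$

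$$u_1(\tau)=\sum_{j\ge2}\alpha_ju_j(\tau).\tag{6}$$

The motion on $e_1$ is therefore chosen with all the scenarios in view. Can an observer who sees only the beginning of this motion tell which scenarios are anticipated, and with what probabilities? Without delay the answer is no, since the whole future then acts on $e_1$ through a single number. We show that with proportional delay the answer is generically yes.

Under the nondegeneracy condition (7) below, the germ of $y_1$ at $t=0$ determines $q,b_1,c_1$ (Theorem 2). If $\tau$ is known and the horizons are non-resonant in the sense of Section 2, it also determines $m$ and all $H_j,\alpha_j,|b_j|,|c_j|$ (Theorem 3). In an explicit class containing almost all coefficient vectors on every star, it determines the whole system (Theorem 4). These results concern exact data; we make no claim about stability.

The closest inverse problems that we know are of two kinds. Inverse spectral problems have been studied for operators with global constant delay on graphs [9, 10] and with proportional delay on an interval [11]. There one recovers potentials from spectra. Inverse optimal control, going back to R.E. Kalman [12], recovers a cost from optimal behaviour. Versions with a random horizon [13] and with unknown dynamics [14] are known for finite-dimensional systems. In our problem the graph itself is unknown, and none of the outgoing edges is observed.

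Two of our tools are standard. One is the reduction of an equation with deviating argument to a system of ordinary differential equations (cf. [3]). The other is the passage from a pantograph equation to a $q$-difference equation by the Laplace transform (cf. [15]).

Section 2 states the inverse problem and gives examples of non-uniqueness. Section 3 reduces it to a question about rational functions. The uniqueness theorems are proved in Sections 4 and 5.

## 2. Statement of the inverse problem on a star graph

A *system* is a collection

$$\mathcal S=\big(q,\tau,b_1,c_1;\ (H_j,\alpha_j,b_j,c_j)_{j=2}^m\big),$$

considered up to the numbering of the outgoing edges. We assume $y_0\neq0$, and by linearity we take $y_0=1$. Objects belonging to a second system carry a tilde. Two systems *have the same germ* if their optimal trajectories satisfy $y_1=\tilde y_1$ on some interval $[0,\varepsilon]$, $\varepsilon>0$.

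**Inverse problem.** Given the germ, find $\mathcal S$.

Put $B_j=b_j^2$ and $G_j=qc_j^2$. We call a system *admissible* if

$$c_j\ne0,\quad j=\overline{1,m},\qquad G_1\ne q^{2k}B_1,\quad k=1,2,\dots\tag{7}$$

We call it *non-resonant* if no ratio of two of the numbers $\tau,H_2,\dots,H_m$ is an integer power of $q$.

The first condition in (7) is needed. If $c_1=0$, then $y_1''=B_1y_1$ near zero, so the germ depends only on $B_1$ and $y_1'(0)$. If $c_j=0$ for some $j\ge2$, the minimal cost of $e_j$ is a multiple of $y_1^2(\tau)$, so $H_j,\alpha_j,b_j$ affect $y_1$ through one number. The next example shows what can happen at resonance.

**Example 1.** Let $m=6$, $\alpha_j=1/5$, $H_j=qh$ with $\tau<h<q\tau$, and

$$b_j=\rho\cos\psi_j,\qquad c_j=\rho q^{-1/2}\sin\psi_j,\qquad \psi_j=\psi+2\pi j/5,\qquad j=\overline{2,6},$$

where $\rho>0$ and $0<\psi<\pi/5$. Fix $y_1$ and put $f(t)=y_1(t/q)$. Then

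$$\int_\tau^{H_j}u_j^2\,dt=\int_\tau^h\big(y_j'^2+\rho^2y_j^2+2c_jfy_j'+2b_jc_jfy_j\big)dt-b_jy_1^2(\tau)+c_j^2\int_\tau^{q\tau}f^2dt.$$

The minimum over $y_j$ is $-b_jy_1^2(\tau)$ plus a quadratic polynomial in $(c_j,b_jc_j)$. It is thus a trigonometric polynomial of degree at most four in $\psi_j$, and its mean over the five angles does not depend on $\psi$. Hence all these different systems have the same optimal $y_1$. They are admissible whenever $b_1,c_1$ satisfy (7).

Even without resonance the signs may be lost.

**Example 2.** Let $m=4$, take non-resonant $H_j\in(q\tau,q^2\tau)$, and let $b_1=\dots=b_4=0$. Put $c_1=\varepsilon>0$. For $j\geq2$ put $c_j=\varepsilon\delta_j$ and $\alpha_j=a_j/\varepsilon$, where $\delta_j=\pm1$; these weights are not normalized. Minimize (3) under the extra constraint $y_1(\tau)=0$. After the substitution $y_j=\varepsilon\delta_jz_j$ on $e_j$, the functional becomes

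$$\int_0^\tau\big(y_1'+\varepsilon y_1(t/q)\big)^2dt+\varepsilon\sum_{j=2}^4a_j\Big(\int_\tau^{q\tau}v_j^2\,dt+q\varepsilon^2\int_\tau^{H_j/q}z_j^2\,dt\Big),\qquad v_j=z_j'+y_1(t/q).$$

It does not involve the $\delta_j$. The minimizer satisfies (4) and (5), while (6) reads $u_1(\tau)=\sum a_j\delta_jv_j(\tau)$.

Divide the Euler equation for $z_j$ by $\varepsilon a_j$. The resulting system is polynomial in $(\varepsilon,a)$, and at $\varepsilon=0$ it is triangular and boundedly invertible. There $y_1=1-t/\tau$, $u_1(\tau)=-1/\tau$, and $v_j(\tau)>0$ is the mean of $y_1(t/q)$ over $(\tau,H_j/q)$. Consequently $u_1(\tau)$ and $v_j(\tau)$ are analytic in $(\varepsilon,a)$ near $\varepsilon=0$.

Take $a_4=1$. By the implicit function theorem, for small $\varepsilon$ there are $a_2,a_3>0$ such that

$$u_1(\tau)=-a_2v_2(\tau),\qquad a_3v_3(\tau)=v_4(\tau).$$

Then (6) holds both for $\delta=(-1,1,-1)$ and for $\delta=(-1,-1,1)$. By Theorem 1, these two admissible non-resonant systems have the same optimal $y_1$.

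## 3. Reduction to a problem for rational functions

Throughout this section $\mathcal S$ is admissible and $y$ is its optimal trajectory. Write

$$H_j=q^{n_j+1}\theta_j,\qquad n_j\in\{1,2,\dots\},\quad \theta_j\in(\tau/q,\tau].$$

The points $\theta_j$ divide $I=(\tau/q,\tau)$ into open intervals, which we call *cells*. For a cell $J$ put $\nu_j=n_j$ if $J$ lies to the left of $\theta_j$, and $\nu_j=n_j-1$ otherwise. Then, for $s\in J$, we have $q^ks<H_j/q$ exactly when $k\le\nu_j$. Introduce

$$Q_{j,\nu}(\lambda)=\sum_{k=0}^{\nu}\prod_{i=1}^k\frac{B_j+q^{-2i}\lambda}{G_j},\qquad M_J(\lambda)=\sum_{j=2}^m\frac{\alpha_jG_j}{Q_{j,\nu_j}(\lambda)}.\tag{8}$$

Note that $Q_{j,\nu}(0)\ge1$ and $M_J(0)>0$.

For $s\in J$ put

$$\eta_k(s)=y_1(q^{-k}s),\quad \zeta_k(s)=u_1(q^{-k}s),\quad Y_{j,k}(s)=y_j(q^ks),\quad U_{j,k}(s)=u_j(q^ks),$$

and $w_j=q\alpha_jc_jU_{j,1}$. Then $Y_{j,0}=\eta_0$ and $Y_{j,\nu_j+1}=0$. Denoting differentiation by $D$, we rewrite (1), (4), (5) as

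$$(q^kD+b_1)\eta_k+c_1\eta_{k+1}=\zeta_k,\qquad (q^{k+1}D-b_1)\zeta_{k+1}=qc_1\zeta_k,\qquad k\ge0,\tag{9}$$

$$(D-b_1)\zeta_0=\sum_{j\ge2}w_j,\tag{10}$$

$$\begin{aligned}(q^{-k}D+b_j)Y_{j,k}+c_jY_{j,k-1}&=U_{j,k},&&1\le k\le\nu_j+1,\\ (q^{-k}D-b_j)U_{j,k}&=qc_jU_{j,k+1},&&1\le k\le\nu_j.\end{aligned}\tag{11}$$

**Lemma 1.** *All these functions extend from $J$ to entire functions with a common bound $Ce^{a|s|}$. Moreover,*

$$c_jY_{j,k-1}=Q_{j,\nu_j+1-k}(-q^{2-2k}D^2)\,U_{j,k},\qquad 1\le k\le\nu_j+1.\tag{12}$$

*In particular,*

$$Q_{j,\nu_j}(-D^2)\,w_j=\alpha_jG_j\eta_0.\tag{13}$$

*Proof.* Eliminate $Y_{j,\nu_j+1}=0$ and $U_{j,\nu_j+1}=c_jY_{j,\nu_j}$. The remaining functions form a uniformly bounded sequence $X(s)$. Equations (9)–(11) say that $X'=\mathcal AX$ componentwise, where $\mathcal A$ is a constant matrix with finitely many nonzero entries in each row and bounded absolute row sums. Iterating the integral form of this equation gives $X(s)=e^{(s-s_0)\mathcal A}X(s_0)$ in $\ell_\infty$. This proves the first assertion.

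Formula (12) holds for $k=\nu_j+1$. If it holds for $k+1$, then (11) gives

$$c_jY_{j,k-1}=\Big(1+\frac{B_j-q^{-2k}D^2}{G_j}\,Q_{j,\nu_j-k}(-q^{-2k}D^2)\Big)U_{j,k}.$$

This is (12) for $k$, since $Q_{j,\nu}(\lambda)=1+G_j^{-1}(B_j+q^{-2}\lambda)Q_{j,\nu-1}(q^{-2}\lambda)$. ∎

A *quasi-polynomial* is a finite sum of terms $p(s)e^{\omega s}$ with polynomial $p$. For entire functions we write $f\sim g$ if $f-g$ is a quasi-polynomial. Every nonzero polynomial in $D$ acts bijectively on the equivalence classes. The classes therefore form a vector space over the field of rational functions of $D$. By (10) and (13),

$$(D-b_1)\zeta_0\sim M_J(-D^2)\,\eta_0.\tag{14}$$

Thus a single trajectory determines $M_J$, provided that $\eta_0\not\sim0$. The next lemma is the main step.

**Lemma 2.** *On every cell, $\eta_0\not\sim0$ and $\zeta_0\not\sim0$.*

*Proof.* We omit the index of $b_1,c_1,B_1,G_1$. By (14), if one of $\eta_0,\zeta_0$ is a quasi-polynomial, then both are. Suppose this is so.

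Fix $s_0\in J$. Define $\eta_k,\zeta_k$ on $[0,\infty)$ as $y_1(q^{-k}s)$, $u_1(q^{-k}s)$ for $s\le s_0$, and as their entire continuations from $J$ for $s\ge s_0$. These functions are locally absolutely continuous and satisfy (9) on the half-line. System (9) is also satisfied by $\eta_{k+1}(qs)$, $\zeta_{k+1}(qs)$, and hence by

$$g_k(s)=\eta_k(s)-\eta_{k+1}(qs),\qquad f_k(s)=\zeta_k(s)-\zeta_{k+1}(qs).$$

These differences vanish for $s\le s_0/q$ and have a common exponential bound. For large $\operatorname{Re}z$ their Laplace transforms are therefore bounded in $k$ and satisfy

$$(q^kz+b)\hat g_k+c\hat g_{k+1}=\hat f_k,\qquad (q^{k+1}z-b)\hat f_{k+1}=qc\hat f_k.\tag{15}$$

Iterating (15), we obtain

$$\hat g_0=(z-b)\Phi(z)\hat f_0,\qquad \Phi(z)=\sum_{k=0}^\infty\frac{(-G)^k}{\prod_{i=0}^k(q^{2i}z^2-B)}.\tag{16}$$

The function $\Phi$ is even, is holomorphic for $|z|>|b|$, vanishes at infinity, and satisfies

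$$(z^2-B)\Phi(z)+G\Phi(qz)=1.\tag{17}$$

Since $f_0,g_0$ are quasi-polynomials for $s\geq s_0$, their transforms extend meromorphically to $\mathbb C$. If $f_0$ is not identically zero, then $\Phi$ extends meromorphically by (16), and so it is rational. If $z_0$ were its nonzero pole of least modulus, the left side of (17) would have a pole at $z_0/q$. Hence $\Phi$ is a polynomial in $z^{-2}$ of some degree $k\ge1$. The coefficient of $z^{-2k}$ in (17) gives $G=q^{2k}B$, contrary to (7).

Thus $f_0=0$, and by (15), (16) all $f_k,g_k$ vanish. Then $\eta_0(s)=\eta_k(q^ks)$ is analytic for $s>q^{-k}s_0$ for every $k$, and the same holds for $\zeta_0$. So $\eta_0,\zeta_0$ are quasi-polynomials on all of $[0,\infty)$, with $\eta_0(0)=1$ and

$$\eta_0'(s)+b\eta_0(s)+c\eta_0(s/q)=\zeta_0(s),\qquad \zeta_0'(s)=b\zeta_0(s)+qc\,\zeta_0(qs).$$

Considering an exponent of largest modulus in the second equation, we see that $\zeta_0$ is a polynomial. Considering a nonzero exponent of least modulus in the first, we see that $\eta_0$ is a polynomial too.

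Let $d=\deg\eta_0$, and let $p\ne0$ and $p_1$ be the coefficients of $s^d$ in $\eta_0$ and $\zeta_0$. Then $\deg\zeta_0\le d$ and

$$p_1=(b+cq^{-d})p,\qquad (b+cq^{d+1})p_1=0.$$

With $P=\prod_jQ_{j,\nu_j}$, formulas (10) and (13) give the exact identity

$$P(-D^2)(D-b)\zeta_0=(PM_J)(-D^2)\eta_0.$$

Its coefficient of $s^d$ yields $-bp_1=M_J(0)p$. Hence $p_1\ne0$, so $c=-bq^{-d-1}$ and $M_J(0)=-b^2(1-q^{-2d-1})\le0$. This contradicts $M_J(0)>0$. ∎

The second condition in (7) is used only in this lemma. For $G_1=q^2B_1$ the function $\Phi$ is indeed rational, namely $\Phi=z^{-2}$. We do not know whether the theorems below hold for the values that this condition excludes.

**Lemma 3.** *The germ determines $q$, $b_1$ and $c_1$.*

*Proof.* By Lemma 1, the functions $y_1,u_1$ coincide with entire functions between consecutive points of the form $q^{-k}\theta_j$ or $q^{-k}\tau$. Let $[f](t)$ denote the jump of $f$ at $t$. Let $N(t)$ be the least $k$ with $[u_1^{(k)}](t)\ne0$, with $N(t)=\infty$ if there is none. Put $\Sigma=\{t\in(0,\tau):N(t)<\infty\}$.

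The set $\Sigma$ is nonempty. Otherwise $u_1$ would be entire, and (4) would give $u_1^{(k+1)}(0)=(b_1+q^{k+1}c_1)u_1^{(k)}(0)$. By the ratio test, $u_1$ would be a polynomial, contrary to Lemma 2.

Both $y_1$ and $u_1$ are continuous. Differentiating (4) and (1), we get for $0<t<\tau$

$$\begin{aligned}[u_1^{(k+1)}](t/q)&=b_1[u_1^{(k)}](t/q)+q^{k+1}c_1[u_1^{(k)}](t),\\ [y_1^{(k+1)}](t)&=[u_1^{(k)}](t)-b_1[y_1^{(k)}](t)-q^{-k}c_1[y_1^{(k)}](t/q).\end{aligned}\tag{18}$$

The first relation gives $N(t/q)=N(t)+1$. Induction on $k$ in the second gives $[y_1^{(k)}](t)=0$ whenever $k\le N(t)$. For $t\in\Sigma$ and $N=N(t)$ it then gives

$$\begin{aligned}A_0(t)&:=[y_1^{(N+1)}](t)=[u_1^{(N)}](t)\ne0,\\ A_1(t)&:=[y_1^{(N+2)}](t)=[u_1^{(N+1)}](t)-b_1A_0(t).\end{aligned}$$

Thus the germ determines $\Sigma,N,A_0,A_1$ near zero.

Since $\Sigma$ is a finite union of progressions $\{q^{-k}t\}_{k\ge0}$, we have $q=\lim t^{-1/N(t)}$ as $t\to0$ in $\Sigma$. Finally, the first relation in (18) yields

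$$A_0(t/q)=c_1q^{N(t)+1}A_0(t),\qquad A_1(t/q)=c_1q^{N(t)+2}\big(A_1(t)+b_1A_0(t)\big).$$

These equalities determine $c_1$ and then $b_1$. ∎

The three lemmas give the required reduction.

**Theorem 2.** *If two admissible systems have the same germ, then they have the same $q,b_1,c_1$, and $y_1=\tilde y_1$ on $[0,\min(\tau,\tilde\tau)]$. If also $\tau=\tilde\tau$, then $M_J=\tilde M_{\tilde J}$ for any two intersecting cells $J,\tilde J$.*

*Proof.* By Lemma 3 and (1), $u_1=\tilde u_1$ near zero. The first line of (4) expresses $u_1(qt)$ through $u_1(t)$ and $u_1'(t)$. Repeated use of it gives $u_1=\tilde u_1$ on $[0,\min(\tau,\tilde\tau)]$. The Cauchy problem for (1) is a Volterra equation of the second kind, so $y_1=\tilde y_1$ there. The last assertion follows from (14) and Lemma 2. ∎

## 4. Uniqueness for non-resonant horizons

Non-resonance means that the points $\theta_j$ are distinct and lie inside $I$. Each scenario then produces its own jump of $M_J$.

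**Theorem 3.** *Let two admissible non-resonant systems have the same germ and the same $\tau$. Then they have the same $q,b_1,c_1,m$ and, after renumbering,*

$$\tilde H_j=H_j,\qquad\tilde\alpha_j=\alpha_j,\qquad|\tilde b_j|=|b_j|,\qquad|\tilde c_j|=|c_j|,\qquad j=\overline{2,m}.$$

*Proof.* By Theorem 2 we know $q,b_1,c_1$ and the step function on $I$ whose value on each cell $J$ is $M_J$. Fix $j\geq2$, omit this index, and put $\Pi_k=\prod_{i=1}^k\big((B+q^{-2i}\lambda)/G\big)$. The jump of the step function at $\theta$ is

$$\Delta(\lambda)=\alpha G\Big(\frac1{Q_{n-1}}-\frac1{Q_n}\Big)=\frac{\alpha G\,\Pi_n}{Q_{n-1}Q_n}.$$

It is not identically zero. Hence the jump points are exactly the $\theta_j$, and their number is $m-1$.

At infinity $\Delta$ has exact order $\lambda^{1-n}$. This determines $n$ and $H=q^{n+1}\theta$.

All finite zeros of $\Delta$ lie among the points $-q^{2i}B$, $1\le i\le n$. The point $-q^2B$ is a zero, because $Q_k(-q^2B)=1$ for every $k$. So the zero of least modulus determines $B$.

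Finally, as $\lambda\to\infty$,

$$\Delta(\lambda)\prod_{i=1}^{n-1}(B+q^{-2i}\lambda)=\alpha G^n\,\frac{\Pi_{n-1}}{Q_{n-1}}\,\frac{\Pi_n}{Q_n}=\alpha G^n\Big(1-\frac{d_nG}{\lambda}+O(\lambda^{-2})\Big),$$

where $d_1=q^2$ and $d_n=q^{2n}+q^{2n-2}$ for $n\ge2$. This determines $G$ and then $\alpha$. ∎

By Example 1, non-resonance cannot be omitted from Theorem 3. By Example 2, the equalities $|\tilde c_j|=|c_j|$ cannot be replaced by $\tilde c_j=c_j$.

## 5. Uniqueness for arbitrary horizons

We now allow resonant horizons, including equal ones. First we find how far one summand of $M_J$ determines its parameters. For $n\ge1$ put

$$r=q^{-2},\qquad \sigma=\sum_{i=0}^{n-1}r^i,\qquad \kappa=\frac{(1+r)(\sigma+r^{n-1})}{\sigma+r^n},\qquad B^*=(\kappa-1)B+\frac{\kappa}{\sigma}G.$$

**Lemma 4.** *Suppose that the polynomials $Q_n$ and $\tilde Q_n$, formed with the same $q$ from $(B,G)$ and $(\tilde B,\tilde G)$, are proportional. Then $\sigma\tilde B+\tilde G=\sigma B+G$. If $n\ge2$, then also $\tilde B\in\{B,B^*\}$, and $r<\kappa-1<1$.*

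*Proof.* In the variable $x=r^n\lambda$, the polynomial $Q_n$ is proportional to

$$\sum_{k=0}^nr^{k(k-1)/2}G^k\prod_{i=k}^{n-1}(x+r^iB)=x^n+E_1x^{n-1}+E_2x^{n-2}+\dots\tag{19}$$

Here $E_1=\sigma B+G$, which proves the first assertion. For $n\ge2$, substituting $G=E_1-\sigma B$ gives

$$\begin{aligned}E_2&=\frac{\sigma(\sigma-1)}{1+r}B^2+(\sigma-1)BG+rG^2\\&=r\Big(\frac{\sigma(\sigma+r^n)}{1+r}B^2-(\sigma+r^{n-1})E_1B+E_1^2\Big).\end{aligned}$$

Thus $B$ and $\tilde B$ solve one quadratic equation, whose roots sum to $\kappa E_1/\sigma=B+B^*$. Clearly $\kappa>1+r$. Also $\kappa<2$, since $(2-\kappa)(\sigma+r^n)=1-r^{n-1}>0$. ∎

Let $B_j^*$ be the value of $B^*$ for $(n_j,B_j,G_j)$. Define the polynomial

$$F_j(\beta)=\Big(\prod_{i=1}^{n_j}(q^{-i}D-\beta)\,U_{j,1}\Big)(\theta_j-0).$$

By (11) and (2),

$$F_j(b_j)=(qc_j)^{n_j}c_j\,y_j(H_j/q)=0.\tag{20}$$

We call an admissible system *generic* if the following conditions hold.

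1. All $Q_{j,\nu}$ with $\nu\le n_j$ have simple roots, and those with different $j$ have no common roots.
2. For every cell $J$, if a set $Z$ of poles of $M_J$ contains roots of $Q_{j,\nu_j}$ for at least two indices $j$, then the sum of the principal parts of $M_J$ over $Z$ is not the reciprocal of a polynomial.
3. For every cell $J$, we have $M_J(-q^2B_1)\ne G_1$ and $M_J(-q^{-2l}B_1)\ne0$ for all integers $l\ge0$. The value $\infty$ is allowed.
4. We have $y_1(\tau)\ne0$ and $F_j(-b_j)\ne0$ for all $j\ge2$. If $n_j\ge2$, then also $F_j(\beta)F_j(-\beta)\ne0$ for $\beta^2=B_j^*$.

**Lemma 5.** *For any fixed $q,m,\tau,H_j,\alpha_j$, the system is generic for Lebesgue almost all $(b,c)\in\mathbb R^{2m}$.*

*Proof.* Admissibility fails on a null set. For fixed coefficients on the outgoing edges, condition 3 excludes a null set of pairs $(b_1,c_1)$.

The discriminant of (19) is a homogeneous polynomial in $(B,G)$, and it is nonzero at $(1,0)$. So the roots are simple for almost all directions of the vectors $(b_j,c_j)$. Fix such directions and replace $(B_j,G_j)$ by $x_j(B_j,G_j)$, $x_j>0$. The roots of $Q_{j,\nu}$, which are nonzero, are multiplied by $x_j$. The residues of $\alpha_jG_j/Q_{j,\nu}$ are multiplied by $x_j^2$. In particular, condition 1 holds for almost all $x$.

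Let $Z$ be as in condition 2, and let $Z_j$ be its part belonging to $Q_{j,\nu_j}$. If the condition fails for $Z$, expansion at infinity gives

$$\sum_jx_j^{l+2}\sum_{z\in Z_j}\rho_zz^l=0,\qquad 0\le l\le|Z|-2,$$

where $z$ and $\rho_z\neq0$ are the roots and residues before scaling. For some $j$ we have $1\le|Z_j|\le|Z|-1$. By the Vandermonde determinant, the inner sum for this $j$ is nonzero for some $l\le|Z|-2$. So $x$ lies in a proper algebraic subset. The exceptional sets for conditions 1 and 2 are semialgebraic, hence measurable, and Fubini's theorem shows that they are null.

It remains to treat condition 4. The form $\mathcal J$ is polynomial in $(b,c)$ and coercive at every point of $\mathbb R^{2m}$. Hence $y$ is a real-analytic $W_2^1$-valued function of $(b,c)$. By (1) and (5), so is $u_j$ on $[\tau,H_j/q]$. By (11), the coefficients of $F_j$ are polynomials in $b_j$, $c_j$ and the values $u_j(q^k\theta_j-0)$, $1\le k\le n_j$. Since $F_j(\beta)F_j(-\beta)$ is a polynomial in $\beta^2$, all the quantities in condition 4 are real-analytic on $\mathbb R^{2m}$. It suffices to find one point where none of them vanishes.

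Take all $c_j=0$ and all $b_j\ne0$. If $y_1(\tau)=0$, minimality gives $u_j=0$ for $j\ge2$. Then $u_1=0$ by (4) and (6), so $y_1=e^{-b_1t}$, a contradiction. Thus $y_1(\tau)\ne0$.

On $(\tau,H_j/q)$ we have $u_j=K_je^{b_jt}$. Here $K_j\ne0$, since otherwise $y_j$ would not reach zero. So $F_j$ is a nonzero multiple of $\prod_{i=0}^{n_j-1}(q^{-i}b_j-\beta)$, and $F_j(-b_j)\neq0$. For $n_j\ge2$, Lemma 4 gives $q^{-2}B_j<B_j^*<B_j$, which proves the remaining inequality. ∎

We can now prove the main result.

**Theorem 4.** *Let $\mathcal S$ be generic, and let an admissible system $\tilde{\mathcal S}$ have the same germ. Assume one of the following:*

*(a) $\tilde{\mathcal S}$ is generic, on an arbitrary star;*

*(b) $\tilde{\mathcal S}$ is given on the same star, that is, $\tilde m=m$, $\tilde\tau=\tau$ and $\tilde H_j=H_j$.*

*Then $\tilde{\mathcal S}=\mathcal S$.*

*Proof.* By Theorem 2, the systems have the same $q,b_1,c_1$.

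*Step 1: the branching time in case (a).* For a cell $J$ define rational functions by

$$R_0=1/M_J,\qquad G_1R_{k+1}(q^2\lambda)=1+(B_1+\lambda)R_k(\lambda).$$

Induction from (14) and (9) gives $\eta_k\sim R_k(-q^{2k}D^2)(q^kD-b_1)\zeta_k$. In the original time variable, the continuations of $y_1,u_1$ from $q^{-k}J$ thus satisfy

$$y_1\sim R_k(-D^2)(D-b_1)u_1.\tag{21}$$

By condition 3 and induction, no $R_k$ has a pole at any point $-q^{-2l}B_1$, $l\ge0$. Hence $R_k(-q^2B_1)=1/G_1$ for $k\ge1$. By condition 3 again, this equality fails for $k=0$.

Suppose that $\tau<\tilde\tau$. A short interval just to the right of $\tau/q$ lies in a cell $J$ and also in some $q^{-k}\tilde J$ with $k\ge1$. Theorem 2, (21) and Lemma 2 give $R_0=\tilde R_k$, which is impossible at $\lambda=-q^2B_1$. By symmetry, $\tau=\tilde\tau$.

*Step 2: separation of the scenarios.* From now on $J$ denotes a component of $I$ with all $\theta_j,\tilde\theta_k$ removed. By Theorem 2, both systems give the same function $M_J$ on it. Call an edge *active* on $J$ if its summand in (8) is nonconstant.

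The product of the denominators $\tilde Q_{k,\tilde\nu_k}$ has simple roots. In case (a) this is condition 1. In case (b) it holds because the degree of this product equals the number of distinct poles of $M_J$. Hence each nonconstant summand of $\tilde{\mathcal S}$ is the sum of the principal parts of $M_J$ over the roots of its denominator.

By condition 2, the partition of the poles among the edges of $\tilde{\mathcal S}$ refines the partition among the edges of $\mathcal S$. The two partitions coincide, by symmetry in case (a) and because they have equally many classes in case (b). We obtain a bijection $\pi_J$ between the active edges under which the summands agree.

For an active $j$ put $h_j=w_j-\tilde w_{\pi_Jj}$. Then $Q_{j,\nu_j}(-D^2)h_j=0$ by (13). In both systems the inactive edges contribute $M_J(\infty)\eta_0$ to (10), so $\sum h_j=0$. The polynomials $Q_{j,\nu_j}(-z^2)$ are pairwise coprime, and therefore

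$$w_j=\tilde w_{\pi_Jj}\quad\text{on }J.\tag{22}$$

*Step 3: the parameters $H_j,b_j,G_j,\alpha_j$.* Let $\theta<\tau$ be the right end of $J$, and let $J'$ be the next component. Edges with $\theta_j=\theta$ or $\tilde\theta_k=\theta$ are active on $J$. We claim that $\pi_J$ pairs them with one another.

Let $j$ be active and $k=\pi_Jj$. If $\tilde\theta_k\ne\theta$, their common summand is also present on $J'$. By condition 1, in $\mathcal S$ it can belong only to the edge $j$. Hence $\nu_j$ is unchanged, and $\theta_j\ne\theta$. The converse follows by symmetry in case (a) and by counting in case (b). This proves the claim.

Now let $\theta_j=\theta$ and $k=\pi_Jj$. Comparing degrees gives $\tilde n_k=n_j$, so $\tilde H_k=H_j$. By (22), $\tilde F_k$ is a nonzero multiple of $F_j$. Hence (20) gives

$$F_j(\tilde b_k)=F_j(b_j)=0.$$

If $n_j=1$, then $F_j$ has degree at most one and is nonzero by condition 4, so $\tilde b_k=b_j$. If $n_j\ge2$, Lemma 4 gives $\tilde b_k^2\in\{B_j,B_j^*\}$, and condition 4 again leaves only $\tilde b_k=b_j$. Then $\tilde G_k=G_j$ by Lemma 4. Equality of the summands gives $\tilde\alpha_k=\alpha_j$.

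All edges with $\theta_j<\tau$ or $\tilde\theta_k<\tau$ are now paired, and paired edges have equal summands on every component. On the last component, $\pi_J$ respects this pairing, since different summands of one system have disjoint sets of poles. It therefore also pairs the remaining edges, for which $\theta_j=\tilde\theta_k=\tau$. The preceding paragraph applies to them without change.

*Step 4: the signs of $c_j$.* Renumber the edges so that the pairing is the identity. On the first component of $I$ all edges are active, so $w_j=\tilde w_j$ there. Formulas (11) and (12) give

$$q\alpha_jG_j\,c_jY_{j,1}=Q_{j,n_j-1}(-q^{-2}D^2)(q^{-1}D-b_j)\,w_j.$$

Hence $c_jY_{j,1}=\tilde c_j\tilde Y_{j,1}$. Letting $s\to\tau/q$, we obtain $c_jy_1(\tau)=\tilde c_jy_1(\tau)$. Since $y_1(\tau)\ne0$, it follows that $\tilde c_j=c_j$. ∎

## References

1. N.N. Krasovskii. *Theory of Motion Control.* Nauka, Moscow, 1968.
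2. A.L. Skubachevskii. On the problem of damping a control system with aftereffect. *Dokl. Akad. Nauk* **335**:2 (1994), 157–160.
3. A.L. Skubachevskii. *Elliptic Functional Differential Equations and Applications.* Birkhäuser, Basel, 1997.
4. L.E. Rossovskii. Elliptic functional differential equations with contractions and extensions of independent variables of the unknown function. *J. Math. Sci.* **223**:4 (2017), 351–493.
5. S. Buterin. On damping a control system with global aftereffect on quantum graphs: stochastic interpretation. *Math. Meth. Appl. Sci.* **48** (2025), 4310–4331.
6. A.P. Lednov. On damping a control system on a star graph with global time-proportional delay. arXiv:2503.02522.
7. A. Lednov. On damping a delay control system with global contraction on a temporal tree. arXiv:2509.02608.
8. A. Lednov. On damping neutral-type control system on a temporal star graph with global time-proportional delay. arXiv:2510.03579.
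9. S. Buterin. Functional-differential operators on geometrical graphs with global delay and inverse spectral problems. *Results Math.* **78** (2023), 79.
10. S. Buterin. On recovering Sturm–Liouville-type operators with global delay on graphs from two spectra. arXiv:2304.14266.
11. N. Djurić. A new approach to inverse problems for Sturm–Liouville operators with homogeneous delay. *Bol. Soc. Mat. Mex.* **31** (2025), 100.
12. R.E. Kalman. When is a linear control system optimal? *J. Basic Eng.* **86** (1964), 51–60.
13. H. Zhang, A. Ringh, W. Jiang, S. Li, X. Hu. Statistically consistent inverse optimal control for linear-quadratic tracking with random time horizon. arXiv:2204.13013.
14. M. Yu, Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932.
15. L. Bogachev, G. Derfel, S. Molchanov, J. Ockendon. On bounded solutions of the balanced generalized pantograph equation. arXiv:math/0703897.
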